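# A Short Proof of the Convergence Theorems for Data-Driven Fortet-Mourier Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Hu, and Jiang proved that the Fortet-Mourier (FM) distance between a distribution and its empirical approximation tends to zero in expectation and almost surely, and that its deviation probabilities decay exponentially under a light-tail condition. Their argument rests on the Wasserstein estimates of Fournier and Guillin. We give a direct proof of all three assertions. First, we round each test function at finitely many points, which bounds the FM distance by finitely many differences of expectations plus a small constant. Then the scalar law of large numbers and Markov's inequality finish the proof. The concentration estimate is obtained with prefactor 2 under a weaker tail condition, which is also necessary.

**Keywords:** Fortet-Mourier metric; empirical distribution; concentration estimate; bracketing; stochastic optimization

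**MSC:** 60B10; 60E15; 90C15

## 1. Introduction

When a stochastic program is solved from data, the unknown distribution is replaced by the empirical distribution of independent and identically distributed (iid) samples. The resulting error is controlled by any probability metric whose test functions include the integrands of the problem. FM metrics, which go back to [1], suit integrands whose local Lipschitz moduli grow polynomially, such as those of two-stage programs [2]. The FM metric of order one is the Wasserstein metric.

Empirical approximation has a long literature. Ranga Rao [3] treated almost sure convergence over equicontinuous classes of test functions. For Wasserstein metrics, concentration estimates were derived from transport-entropy inequalities in [4,5], and sharp rates from multiscale partitions in [6,7]. Later work covers function spaces [8], radial costs [9], and supports of finite covering dimension [10].

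For FM metrics of general order, the main result of Chen, Hu, and Jiang [11] (Theorems 1–3) consists of a moment estimate, almost sure convergence, and an exponential concentration estimate. They truncate to a ball and use a Lipschitz extension theorem to pass to the Wasserstein metric. They then invoke the two main theorems of [7] and a Glivenko–Cantelli theorem, and control the truncation error by Cramér's theorem.

The closest direct argument known to us is that of Boissard [5] (Lemma 3.2 of the arXiv version), for order one. It selects a compact set, covers the test functions there by the Arzelà–Ascoli theorem, extends the covering functions, and estimates the tails. Concentration around the mean is a further step. One can also regard the FM distance as the norm of an average in a Banach space and quote Mourier's law of large numbers [12] and Yurinskii's inequality [13]. The work is then contained in those two theorems.

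This note shows that one elementary lemma can replace all of these tools. Our contributions are the following.

- We reduce the FM distance to finitely many test functions by a single formula that is valid on the whole support set. There is no compact set, extension theorem, or separate tail estimate.
- We deduce the three theorems of [11] from this reduction, using only facts about averages of real random variables.
- We obtain the concentration estimate with an absolute prefactor, under a tail condition that is necessary and sufficient.

The ingredients are classical. Reduction to finitely many brackets is the method of Blum [14] and DeHardt [15]. Our formula has the shape of McShane's extension [16]. Rounding Lipschitz functions on a net goes back to Kolmogorov and Tikhomirov [17], and it is combined with Lipschitz extension on bounded spaces in [18]. We choose the points as in the usual proof that quantization errors vanish [19], and the exponential bound follows Chernoff [20]. What we add is their combination into a short proof for FM metrics on arbitrary support sets.

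Section 2 fixes the notation, Section 3 states the results, Section 4 records two applications, and Section 5 concludes. Appendix A contains the whole proof of the three theorems. Appendix B proves an optional supplement on explicit rates.

## 2. Prerequisites

Fix $p\ge1$ and a nonempty Borel set $\Xi\subseteq\mathbb R^s$. We write $Qf:=\int_\Xi f\,dQ$, and $\mathcal P_p(\Xi)$ for the distributions on $\Xi$ with a finite $p$th absolute moment. Put

$$c(\xi,\xi'):=\max\{1,\|\xi\|,\|\xi'\|\}^{p-1}\|\xi-\xi'\|.$$

**Definition 1.** *The $p$th order FM distance between $P,Q\in\mathcal P_p(\Xi)$ is $\zeta_p(P,Q):=\sup_g|Qg-Pg|$, where $g$ ranges over the functions with $|g(\xi)-g(\xi')|\le c(\xi,\xi')$ for all $\xi,\xi'\in\Xi$.*

Fix a dense sequence $z_1,z_2,\dots$ in $\Xi$, with repetitions allowed, and set

$$w(\xi):=c(\xi,z_1)\le 2\max\{1,\|z_1\|,\|\xi\|\}^p. \tag{1}$$

Let $\mathcal G$ consist of the functions in Definition 1 that vanish at $z_1$. They satisfy $|g|\le w$. Since constants cancel in $Qg-Pg$ and $\mathcal G=-\mathcal G$, we have

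$$\zeta_p(P,Q)=\sup_{g\in\mathcal G}\,(Qg-Pg).$$

For iid samples $\xi^1,\xi^2,\dots$ from $P$, the empirical distribution $P_N$ is given by $P_Nf=\frac1N\sum_{i=1}^Nf(\xi^i)$. The distance $\zeta_p(P,P_N)$ is a supremum of continuous functions of the samples, so it is measurable. The only limit theorem of probability that we use is the scalar law of large numbers: if $P|f|<\infty$, then $P_Nf\to Pf$ almost surely and in $L^1$ [21] (Section 14.5).

The concentration estimate requires a tail condition.

**Assumption 1.** *There is an $a>0$ such that $\int_\Xi\exp(a\|\xi\|^p)\,P(d\xi)<\infty$.*

Under this assumption, we put $\lambda:=\min\{1,a/2\}$ and $A:=Pe^{\lambda w}$. By (1), $1\le A<\infty$.

## 3. Convergence Analyses by Finitely Many Test Functions

All three theorems come from the following lemma.

**Lemma 1.** *Let $P\in\mathcal P_p(\Xi)$ and $\delta>0$. There is a finite set $\mathcal F_\delta$ of continuous functions $f$ with $|f|\le w$ such that, for every $Q\in\mathcal P_p(\Xi)$,*

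$$\zeta_p(P,Q)\le\delta+\max_{f\in\mathcal F_\delta}\,(Qf-Pf).$$

The law of large numbers then gives two kinds of convergence.

**Theorem 1** (Moment estimate)**.** *Let $P\in\mathcal P_p(\Xi)$. There are positive numbers $\beta_N\to0$ such that $\mathbb E[\zeta_p(P,P_N)]\le\beta_N$ for all $N\ge1$.*

**Theorem 2** (Almost sure convergence)**.** *Let $P\in\mathcal P_p(\Xi)$. Then $\zeta_p(P,P_N)\to0$ almost surely.*

A union bound over $\mathcal F_\delta$ gives exponential decay.

**Theorem 3** (Concentration estimate)**.** *Let Assumption 1 hold and let $\epsilon\in(0,1]$. Put $\kappa:=\lambda^2/(16A)$, $m:=|\mathcal F_{\epsilon/2}|$, and $\hat\beta:=\kappa\epsilon^2/m$. Then, for all $N\ge1$,*

$$\mathbb P\big(\zeta_p(P,P_N)\ge\epsilon\big)\le\min\big\{m\exp(-\kappa\epsilon^2N),\ 2\exp(-\hat\beta N)\big\}.$$

Lemma 1 and Theorems 1–3 are proved in Appendix A.

**Remark 1.** These results contain Theorems 1–3 of [11] in full. The first is stated there for $p>1$ and large $N$, and the second is identical to ours. The third assumes $\int\exp(\|\xi\|^b)\,dP<\infty$ for some $b>p$. For $\epsilon\in(0,1/2]$, it asserts a bound $\hat\alpha\exp(-\hat\beta N)$, where $\hat\alpha$ depends on $P,b,s$, and $\hat\beta$ depends on these and $\epsilon$. Since $\zeta_p\le\zeta_b$, our Theorem 3 with order $b$ and $a=1$ gives this bound with $\hat\alpha=2$.

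**Remark 2.** Assumption 1 cannot be weakened. Suppose that $P\in\mathcal P_p(\Xi)$ satisfies a bound $\hat\alpha\exp(-\hat\beta N)$, with $\hat\beta>0$, for one $\epsilon>0$ and all $N$. The function $g(\xi)=\|\xi\|^p/p$ is nonnegative and admissible in Definition 1, so $\zeta_p(P,P_N)\ge g(\xi^1)/N-Pg$. Hence

$$\mathbb P\big(g(\xi^1)\ge N(Pg+\epsilon)\big)\le\hat\alpha\exp(-\hat\beta N)\quad\text{for all }N,$$

which implies Assumption 1. For the $p$-Wasserstein distance, the sufficiency of this condition is known [9] (Example 3.4).

The theorems of [11] do not specify $\beta_N$ or the dependence of $\hat\beta$ on $\epsilon$. Their proofs do inherit formulas from [7], with $\hat\beta$ of order at most $\epsilon^{\max\{4,s\}}$. The $\hat\beta$ of Theorem 3 can be much smaller than theirs. For readers who need rates, we add the following supplement, which is not used for Theorems 1–3.

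Let $B_0:=\{\xi\in\Xi:\|\xi\|\le1\}$ and $B_n:=\{\xi\in\Xi:2^{n-1}<\|\xi\|\le2^n\}$ for $n\ge1$. Put $r(u):=1$ for $0\le u<1$, and for $u\ge1$ put

$$r(u):=\begin{cases}u^{-1/2}&\text{if }s=1,\\ u^{-1/2}\log(1+u)&\text{if }s=2,\\ u^{-1/s}&\text{if }s\ge3.\end{cases}$$

**Proposition 1** (Explicit rates)**.** *The following hold with positive constants $C,\gamma$ independent of $N$ and $\epsilon$.*

*(i) In Theorem 1, one can take $\beta_N=C\sum_{n\ge0}2^{np}P(B_n)\,r\big(NP(B_n)\big)$.*

*(ii) Under Assumption 1, $\mathbb E[\zeta_p(P,P_N)]\le Cr(N)$ and, for $\epsilon\in(0,1]$,*

$$\mathbb P\big(\zeta_p(P,P_N)\ge\epsilon\big)\le\exp\big(1-\gamma\epsilon^{\max\{3,s\}}N\big).$$

The proof, in Appendix B, adapts the dyadic method of [6,7] and the martingale method of [13] (see also [8,22]).

## 4. Applications

We record how two uses of FM metrics in [11] (Sections 4.1 and 4.3) extend to Assumption 1. Consider the problem

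$$v(P):=\inf_{x\in X}PH(x,\cdot),$$

where $v(P)$ is finite and $|H(x,\xi)-H(x,\xi')|\le Lc(\xi,\xi')$ for some $L>0$ and all $x,\xi,\xi'$. Its empirical approximation has value $v(P_N)$. Its distributionally robust counterpart uses the ambiguity set $\mathbb B_\epsilon(P_N):=\{Q\in\mathcal P_p(\Xi):\zeta_p(Q,P_N)\le\epsilon\}$.

**Corollary 1** (Finite sample guarantees)**.** *In the setting of Theorem 3, let $\eta\in(0,1)$ and $N\ge\log(m/\eta)/(\kappa\epsilon^2)$. With probability at least $1-\eta$, we have $|v(P)-v(P_N)|\le L\epsilon$ and*

$$PH(x,\cdot)\le\sup_{Q\in\mathbb B_\epsilon(P_N)}QH(x,\cdot)\quad\text{for all }x\in X.$$

**Proof.** By Theorem 3, $\zeta_p(P,P_N)<\epsilon$ with probability at least $1-\eta$. On this event, $|PH(x,\cdot)-P_NH(x,\cdot)|\le L\epsilon$ for every $x$, and $P\in\mathbb B_\epsilon(P_N)$. □

## 5. Concluding Remarks

The three convergence theorems for data-driven FM metrics follow from one deterministic inequality (Lemma 1) and scalar probability. The proof uses only that $c$ is nonnegative, continuous, and zero on the diagonal, together with the integrability of $w$ or $e^{\lambda w}$. It therefore applies to any such cost on a separable metric space. The dimension matters only for explicit rates, as in Proposition 1.

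## Appendix A

**Proof of Lemma 1.** Let $h_k(\xi):=\min_{j\le k}c(\xi,z_j)$. Then $0\le h_k\le w$, and $h_k\to0$ pointwise because the $z_j$ are dense. By dominated convergence, we can fix $k$ with $1/k+2Ph_k\le\delta$.

Given $g\in\mathcal G$, round $g(z_j)$ up to $v_j:=\lceil kg(z_j)\rceil/k$ and put

$$f(\xi):=\min_{j\le k}\,\{v_j+c(\xi,z_j)\}.$$

Since $|g(z_j)|\le w(z_j)$, only finitely many vectors $(v_1,\dots,v_k)$ occur as $g$ varies. Let $\mathcal F_\delta$ be the resulting finite set of continuous functions $f$.

For every $j\le k$, the inequality $|g(\xi)-g(z_j)|\le c(\xi,z_j)$ gives

$$g(\xi)\le v_j+c(\xi,z_j)\le g(\xi)+1/k+2c(\xi,z_j).$$

Minimizing over $j$, we obtain

$$g\le f\le g+1/k+2h_k.$$

Thus $Qg\le Qf$ and $Pf\le Pg+\delta$, so $Qg-Pg\le\delta+Qf-Pf$. Taking the supremum over $g$ proves the inequality of the lemma. Finally, $-w\le g\le f\le w$, where the last step uses $v_1=0$. □

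**Proof of Theorems 1 and 2.** By Lemma 1,

$$\zeta_p(P,P_N)\le\delta+\sum_{f\in\mathcal F_\delta}|P_Nf-Pf|.$$

By the law of large numbers, this finite sum tends to zero almost surely and in $L^1$. Taking $\delta=1,1/2,1/3,\dots$ shows that $\zeta_p(P,P_N)$ does the same. For Theorem 1, set $\beta_N:=\mathbb E[\zeta_p(P,P_N)]+1/N$. □

**Proof of Theorem 3.** The exponential series gives

$$e^{tu}\le1+tu+t^2e^{|u|}\qquad(0\le t\le1,\ u\in\mathbb R). \tag{A1}$$

Let $f\in\mathcal F_{\epsilon/2}$ and $t:=\lambda\epsilon/(4A)\le1$. Since $|f|\le w$,

$$Pe^{t\lambda f}\le1+t\lambda Pf+At^2\le\exp(t\lambda Pf+At^2).$$

Markov's inequality and independence now yield

$$\mathbb P(P_Nf-Pf\ge\epsilon/2)\le\exp\big(N(At^2-t\lambda\epsilon/2)\big)=\exp(-\kappa\epsilon^2N).$$

By Lemma 1 and a union bound,

$$q:=\mathbb P\big(\zeta_p(P,P_N)\ge\epsilon\big)\le m\exp(-\kappa\epsilon^2N).$$

Since $q\le1$ and $m\le2^m$, we also have $q\le q^{1/m}\le2\exp(-\hat\beta N)$. □

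## Appendix B

**Proof of Proposition 1.** The constant $C$ may change from line to line.

Part (i): Fix $n$ and put $u:=NP(B_n)$. We construct a random variable $Y_n$ that bounds $|(P_N-P)(g\mathbf 1_{B_n})|$ for all $g\in\mathcal G$ and satisfies

$$\mathbb E[Y_n]\le C2^{np}P(B_n)\,r(u), \tag{A2}$$

with $C$ independent of $n$. By (1), $|g|\le C2^{np}$ on $B_n$. If $u<1$, we can therefore take $Y_n:=C2^{np}(P+P_N)(B_n)$.

Let $u\ge1$. Dyadic subdivision of a cube of side $C2^n$ containing $B_n$ gives nested partitions $\mathcal D_0,\mathcal D_1,\dots$ of $B_n$. The partition $\mathcal D_l$ has at most $2^{ls}$ cells, and $g$ oscillates by at most $C2^{np-l}$ on each. On each cell of $\mathcal D_l$, let $g_l$ equal the infimum of $g$ over that cell, and put $g_{-1}:=0$. Then $g_l-g_{l-1}$ is constant on these cells, and both $|g_l-g_{l-1}|$ and $|g-g_l|$ are at most $C2^{np-l}$.

Set $J:=\lceil(\log_2u)/s\rceil$. The identity $g=(g-g_J)+\sum_{l=0}^J(g_l-g_{l-1})$ on $B_n$ lets us take

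$$Y_n:=C2^{np}\Big(2^{-J}(P+P_N)(B_n)+\sum_{l=0}^J2^{-l}\sum_{D\in\mathcal D_l}|P_N(D)-P(D)|\Big).$$

We have $\mathbb E|P_N(D)-P(D)|\le(P(D)/N)^{1/2}$. The Cauchy–Schwarz inequality over $D$ gives

$$\mathbb E[Y_n]\le C2^{np}P(B_n)\Big(2^{-J}+u^{-1/2}\sum_{l=0}^J2^{l(s/2-1)}\Big),$$

and evaluating the geometric sum proves (A2).

Since $\zeta_p(P,P_N)\le\sum_nY_n$, the stated bound follows. It tends to zero by dominated convergence, because $\sum_n2^{np}P(B_n)<\infty$ and $r$ is bounded and vanishes at infinity.

Part (ii): The definition of $r$ gives $\theta\,r(N\theta)\le C\theta^{1/2}r(N)$ for $\theta\in[0,1]$. Under Assumption 1, $\sum_n2^{np}P(B_n)^{1/2}<\infty$. Part (i) therefore yields $\mathbb E[\zeta_p(P,P_N)]\le Cr(N)$.

Let $Z:=N\zeta_p(P,P_N)$. Replacing $\xi^i$ by an independent copy $\tilde\xi^i$ changes $Z$ by at most $w(\xi^i)+w(\tilde\xi^i)$. Hence the martingale differences

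$$\Delta_i:=\mathbb E[Z\mid\xi^1,\dots,\xi^i]-\mathbb E[Z\mid\xi^1,\dots,\xi^{i-1}]$$

satisfy $|\Delta_i|\le w(\xi^i)+Pw$. Jensen's inequality gives $e^{\lambda Pw}\le A$, so (A1) implies

$$\mathbb E[e^{t\lambda\Delta_i}\mid\xi^1,\dots,\xi^{i-1}]\le1+A^2t^2\le\exp(A^2t^2)\qquad(0\le t\le1).$$

Iterating this bound and applying Markov's inequality with $t=\lambda\epsilon/(4A^2)$, we obtain

$$\mathbb P(Z-\mathbb EZ\ge N\epsilon/2)\le\exp(-\kappa\epsilon^2N/A). \tag{A3}$$

Put $d:=\max\{3,s\}$. Since $r(N)\le CN^{-1/d}$, there is a $K>0$ such that $\mathbb EZ\le N\epsilon/2$ whenever $N\epsilon^d\ge K$. Let $\gamma:=\min\{\kappa/A,1/K\}$. If $N\epsilon^d\ge K$, the assertion follows from (A3). Otherwise, its right-hand side is at least 1. □
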